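# Modeling Convex Partitions of Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Districting models often ask for a partition of a network into *convex* districts, for example districts that contain all shortest paths between their vertices. Consider a planar graph with $n$ vertices and any convexity whose convex sets are connected. We construct an ideal extended formulation of size $n^{O(\sqrt{k\Delta})}$ for the partitions into at most $k$ convex districts, each adjacent to at most $\Delta$ others. A Dynamic Programming (DP) algorithm minimizes a sum of arbitrary district costs within the same bound. The case $\Delta=k$ places no restriction on adjacency. Both results follow from a structural theorem: the boundaries between districts are assembled from a list of only $O(n^6)$ *borders*. We then show that the exponent is optimal up to a constant factor. For $8\le\Delta\le k$ and $20\le k\le n^{1/12}$, shortest path convexity in some planar network requires $n^{\Omega(\sqrt{k\Delta})}$ inequalities in every extended formulation. We also list all partitions into at most $k$ convex sets, in time $n^{O(k)}$, in graphs that exclude a fixed minor. For fixed $k\ge2$, a minor-closed class has compact formulations for all edge lengths if and only if it omits some graph.

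**Keywords:** districting, graph convexity, convex partitions, planar graphs, extended formulation, dynamic programming

**AMS 2020 Mathematics Subject Classification:** 05C10, 52A01, 90C27, 90C57

## 1 Introduction

The subject of this paper is the following question:

**Formulation Size:** Given a network, how many linear inequalities are needed, with auxiliary variables allowed, to describe the convex hull of its partitions into convex districts?

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. A *graph convexity* on $G$ is a family of subsets of $V$, called *convex*, that contains $\emptyset$ and $V$, is closed under intersection, and whose nonempty members induce connected subgraphs [7]. We write $\mathrm{conv}(A)$ for the smallest convex set containing $A$, and our algorithms access the convexity only by computing such hulls. The main example is *geodesic convexity*: edges have positive lengths, and a set is convex if it contains every shortest path between two of its vertices. Other examples use induced paths, nearly shortest paths, or shortest paths in a strongly connected network with one-way streets.

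A *plan* is a partition of $V$ into nonempty convex sets, the *districts*, together with a *center* in each district. As in the districting model of Hess et al. [14], its *characteristic vector* $x\in\{0,1\}^{V\times V}$ has $x_{vc}=1$ when $c$ is the center of the district containing $v$. Two districts are *adjacent* if an edge joins them. For $1\le\Delta\le k\le n$, a *$(k,\Delta)$-plan* has at most $k$ districts, each adjacent to at most $\Delta$ others. Let $\Pi_{k,\Delta}$ be the convex hull of the characteristic vectors of the $(k,\Delta)$-plans. Taking $\Delta=k$ gives all plans with at most $k$ districts.

An *extended formulation* of a polytope is a linear system whose solution set projects onto that polytope. It is *compact* if it has polynomial size, and *ideal* if its extreme points are integer.

Queyranne and Wolsey [22] point to two uses of abstract convexity in integer programming: selecting one well-shaped subset, and partitioning a set into well-shaped subsets. They treat the first for partially ordered sets, where they obtain a small ideal formulation and a complete linear description (see also Gröflin [13]). Several of their motivating applications, such as political districting and the design of police quadrants, require the second, in a planar network. An approach through single districts meets an obstacle there, because finding a maximum weight geodesically convex subset is NP-hard (Remark 2 below). We show that partitions nevertheless have a great deal of structure.

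Our main result (Theorems 9 and 12) answers the Formulation Size question for planar networks. The worst-case size of a smallest extended formulation of $\Pi_{k,\Delta}$ is
$$n^{\Theta(\sqrt{k\Delta})}.$$
The upper bound holds for every graph convexity and all $k$ and $\Delta$, and the formulation is ideal. The lower bound holds for geodesic convexity when $8\le\Delta\le k$ and $20\le k\le n^{1/12}$. It applies to all extended formulations, ideal or not, and uses no complexity assumption. In particular the exponent has order $k$ for unrestricted plans, and order $\sqrt k$ when each district has at most eight neighbors.

We also address two related algorithmic problems.

**Optimization Problem:** Given a cost $f(S,c)\in\mathbb R\cup\{+\infty\}$ for each possible district $S$ with center $c$, available through an oracle, find a $(k,\Delta)$-plan of minimum total cost.

In patrol design, for instance, geodesic convexity ensures that a vehicle driving between two calls in its district by a shortest route stays in the district. The cost may measure response time from a station at $c$, and infinite costs may enforce workload bounds. Requirements that couple all the districts lead to the following problem.

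**Enumeration Problem:** List all partitions of $V$ into at most $k$ convex sets.

For geodesic convexity in general graphs, deciding whether a partition into exactly $k$ convex sets exists is NP-complete for every fixed $k\ge2$ [2]. With unit lengths, polynomial algorithms are known for planar graphs when $k=2$ [9], and for bipartite graphs when $k$ is fixed [12]. We are not aware of an earlier polynomial algorithm for planar graphs with $k\ge3$.

Section 2 solves the Enumeration Problem in time $n^{O(k)}$ for graphs that exclude a fixed minor. Section 3 introduces *borders*, which take the place of the sides of a polygon, and shows that a planar graph has only $O(n^6)$ of them. Section 4 combines borders into a DP algorithm for the Optimization Problem and derives the extended formulation. Section 5 proves the lower bounds.

## 2 The Enumeration Problem

In the Euclidean plane, $n$ points have $n^{O(k)}$ partitions into $k$ parts with disjoint hulls [3]. In higher dimensions the exponent can be quadratic in $k$ [1]. We show that every graph convexity on a graph with an excluded minor behaves like the plane.

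For $k=2$, a polynomial bound follows from known results. Duchet and Meyniel [7] bound the Radon number of a graph convexity in terms of its clique minors, and the Radon number bounds the VC-dimension of the convex bipartitions [20]; see also Chepoi [5]. Our task is to obtain an exponent that is linear in $k$.

A *routing* of a simple graph $H$ in $G$ consists of a vertex $\rho_i\in V$ for each vertex $i$ of $H$, and a connected set $R_{ij}\subseteq V$ containing $\rho_i$ and $\rho_j$ for each edge $ij$, such that edges with no common end receive disjoint sets. The subdivision argument in the next proof is known; see, e.g., [15].

**Lemma 1.** *For every $h\ge3$ there is an integer $d$ such that, if $G$ has no $K_h$ minor and $H$ has a routing in $G$, then $|E(H)|\le d\,|V(H)|$.*

*Proof.* By Mader's theorem [16], there is $d$ such that every simple graph with more than $d$ edges per vertex contains a subdivision of $K_{h^2}$. Such a graph also contains a subdivision of $K_h$ in which each edge becomes a path with at least three edges. Suppose that $H$ contains one.

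For a branch vertex $i$, let $Z_i$ be the union of the sets $R_e$ over the edges $e$ of the subdivision incident to $i$. Let $Y_{ij}$ be the union of the sets $R_e$ over the remaining edges of the path from $i$ to $j$. All these sets are connected. The $Z_i$ are pairwise disjoint, and so are the $Y_{ij}$. Moreover $Y_{ij}$ meets $Z_i$ and $Z_j$, and no other $Z_l$. A shortest path from $Z_i$ to $Z_j$ within each $Y_{ij}$ now gives a $K_h$ minor of $G$. $\square$

We use Natarajan's lemma [21]. A family of maps from a nonempty set $W$ to $\{1,\dots,k\}$ *shatters* $X\subseteq W$ if each $x\in X$ has two distinct labels, its *options*, such that all $2^{|X|}$ choices of options extend to members of the family. The lemma states that a family which shatters no set of more than $q$ points has at most $(|W|k^2)^q$ members.

Call a labeling $W\to\{1,\dots,k\}$ of a set $W\subseteq V$ *separated* if the hulls of its label classes are pairwise disjoint.

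**Lemma 2.** *If $G$ has no $K_h$ minor, the separated labelings of $W$ shatter no set of more than $(2d^2+d+1)k$ points.*

*Proof.* Let $X$ be shattered, and let $X_{ij}$ be the set of its points with options $i$ and $j$. Two disjoint pairs in $X_{ij}$ can be labeled $i$ and $j$ respectively, so their hulls are disjoint. The hulls of pairs therefore route the complete graph on $X_{ij}$. Lemma 1 gives $|X_{ij}|\le 2d+1$.

For $i=1,\dots,k$ in turn, reserve a point $\rho_i\in X$ that has option $i$ and is not yet reserved, if there is one. Let $H$ be the graph on the labels with reserved points, in which $ij$ is an edge if $X_{ij}$ contains an unreserved point $x_{ij}$. Whenever such a point exists, both $\rho_i$ and $\rho_j$ exist. Put
$$R_{ij}=\mathrm{conv}\{\rho_i,x_{ij}\}\cup\mathrm{conv}\{\rho_j,x_{ij}\}.$$
Suppose that $ij$ and $i'j'$ have no common end. Some separated labeling gives label $i$ to $\rho_i$ and $x_{ij}$, and label $i'$ to $\rho_{i'}$ and $x_{i'j'}$. Hence $\mathrm{conv}\{\rho_i,x_{ij}\}$ and $\mathrm{conv}\{\rho_{i'},x_{i'j'}\}$ are disjoint. The same holds for the other three choices of ends, so we have a routing of $H$.

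Thus $H$ has at most $dk$ edges, and $|X|\le k+(2d+1)dk$. $\square$

**Theorem 3.** *Fix $h$. For every graph convexity on a graph with no $K_h$ minor, all partitions into at most $k$ convex sets can be listed in time $n^{O(k)}$. Consequently $\Pi_{k,\Delta}$ has an ideal extended formulation of size $n^{O(k)}$.*

*Proof.* Order $V$ arbitrarily. Restrictions of separated labelings are separated. We can therefore list the separated labelings of the first $i+1$ vertices by trying all $k$ extensions of those of the first $i$ vertices. By Lemma 2 and Natarajan's lemma, each list has length $n^{O(k)}$.

In a separated labeling of all of $V$, the hull of a class misses every other class, and hence equals the class. So the last list consists precisely of the labeled convex partitions. Each admits at most $n^k$ choices of centers. One convex multiplier for each $(k,\Delta)$-plan gives the formulation. $\square$

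A path already has $\binom{n-1}{k-1}$ partitions into $k$ geodesically convex sets, so a linear exponent is necessary for enumeration. For fixed $h$ and $k$, Theorem 3 allows any efficiently computable objective and side constraints to be handled in polynomial time.

## 3 Borders and their Enumeration

In this section and the next, $G$ is planar and has a fixed embedding in the sphere. In Euclidean geometry one would describe the boundary between two districts by one of $O(n^2)$ separating lines. Planar networks have no such supply of separators: in general, no polynomial family of bipartitions separates all pairs of disjoint convex sets (Remark 3 below). We show that uninterrupted stretches of common boundary can still be listed.

A *dart* is an edge with a direction. Each dart has a face on its left and a face on its right. A *border* is a sequence of distinct darts $e_i=(u_i,v_i)$, $i=1,\dots,t$, such that

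- the left face of $e_i$ is the right face of $e_{i+1}$ for every $i<t$; and
- the sets $C=\mathrm{conv}\{u_1,\dots,u_t\}$ and $C'=\mathrm{conv}\{v_1,\dots,v_t\}$ are disjoint.

We identify borders that have the same first dart, last dart and set of darts.

Fix distinct darts $(u,v)$ and $(\bar u,\bar v)$ that are the first and last darts of some border. Choose a $u$–$\bar u$ path $P$ within $\mathrm{conv}\{u,\bar u\}$ and a $v$–$\bar v$ path $P'$ within $\mathrm{conv}\{v,\bar v\}$. These paths are disjoint, and together with the two darts they form a cycle $\Gamma$. Let $D$ be the subgraph of $G$ consisting of $\Gamma$ and everything on the side of $\Gamma$ to the left of $(u,v)$. The graph $D$ is connected, and it contains every edge of $G$ incident to a vertex of $V(D)\setminus V(\Gamma)$.

The next two lemmas concern all the borders with these two end darts.

**Lemma 4.** *For each such border there is a partition $V(D)=L\cup L'$ such that the darts of the border are exactly the darts of $D$ from $L$ to $L'$, and*
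$$V(P)\subseteq C\cap V(D)\subseteq L,\qquad V(P')\subseteq C'\cap V(D)\subseteq L'. \tag{1}$$

*Proof.* We have $V(P)\subseteq C$ and $V(P')\subseteq C'$, so only the first and last edges of the border lie on $\Gamma$. The faces between consecutive darts are therefore all on the same side of $\Gamma$, namely the side of $D$. Together with the face of $D$ on the other side of $\Gamma$, they turn the border into a closed trail in the dual of $D$. By planar duality its edges form a cut of $D$. Let $L$ be the shore containing $u$, and $L'$ the other shore. Neither $P$ nor $P'$ uses a cut edge, so $V(P)\subseteq L$ and $V(P')\subseteq L'$.

Let $w\in C\cap V(D)$. Follow a path within $C$ from $w$ to $u$, stopping at its first vertex on $\Gamma$. This part of the path lies in $D$. It uses no cut edge and ends on $P$, because it avoids $C'$. Hence $w\in L$. The same argument applies to $C'$. This proves (1), and shows that each dart of the border goes from $L$ to $L'$. $\square$

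We call $L$ the *tail bank* and $L'$ the *head bank* of the border. By Lemma 4, every bank $B$, of either kind, comes with a convex set $C_B$ such that:

(a) $C_B\cap V(D)\subseteq B$;

(b) $C_B$ contains each vertex of $B$ that lies on $\Gamma$ or is adjacent in $D$ to a vertex outside $B$.

Banks need not be convex. The following lemma provides a substitute for convexity.

**Lemma 5.** *Let $K$ be convex, let $B_1,\dots,B_q$ be banks, and let $Y=K\cap V(D)\cap B_1\cap\dots\cap B_q$. If a component $Z$ of $D[Y]$ avoids $\Gamma$, then $Z=Y$.*

*Proof.* We use induction on $q$, for all $K$ simultaneously. If $q=0$, every edge of $G$ incident to $Z$ belongs to $D$. Thus $Z$ is a component of the connected graph $G[K]$, and $Z=K=Y$.

For $q\ge1$, put
$$Y^+=K\cap V(D)\cap B_1\cap\dots\cap B_{q-1},\qquad Y^-=Y^+\cap C_{B_q}.$$
The induction hypothesis applies to both sets, since $K\cap C_{B_q}$ is convex. By (a), $Y^-\subseteq Y\subseteq Y^+$.

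Suppose that some component of $D[Y]$ misses $Y^-$. By (b), it avoids $\Gamma$ and has no neighbor in $Y^+\setminus Y$. It is then a component of $D[Y^+]$, and so equals $Y^+$ by induction. Hence $D[Y]$ is connected.

Otherwise every component of $D[Y]$ meets $Y^-$. In particular $Z$ contains a component of $D[Y^-]$. That component avoids $\Gamma$, so it is all of $Y^-$ by induction. Every component of $D[Y]$ therefore meets $Z$, and $Z=Y$. $\square$

**Theorem 6.** *For every graph convexity on a plane graph, there are $O(n^6)$ borders, and they can be listed in polynomial time.*

*Proof.* Fix two distinct end darts as above. We claim that there is no five-element set $X\subseteq V(D)$ all of whose subsets have the form $X\cap L$ for a tail bank $L$.

Suppose that $X$ is such a set. For each pair $\{x,y\}\subseteq X$, let $Y_{xy}$ be the intersection of all banks containing $x$ and $y$. These include a tail bank, obtained from $X\cap L=X$, and a head bank, obtained from $X\cap L=\emptyset$. By (1), $Y_{xy}$ avoids $\Gamma$. By Lemma 5 with $K=V$, it is connected.

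If $\{x',y'\}\subseteq X$ is disjoint from $\{x,y\}$, take a border with $X\cap L=\{x,y\}$. Then $Y_{xy}\subseteq L$ and $Y_{x'y'}\subseteq L'$, so these two sets are disjoint. Choosing an $x$–$y$ path in each $Y_{xy}$ gives a continuous map of $K_5$ into the plane under which edges with no common end have disjoint images. No such map exists, by the van Kampen–Flores theorem [19]. This proves the claim.

By Sauer's lemma [23], a family of subsets of an $n$-element set with no such set $X$ has $O(n^4)$ members. A border is determined by its end darts and its tail bank. As there are $O(n)$ darts, there are $O(n^6)$ borders.

Finally, every nonempty initial segment of a border is a border. All borders can thus be generated by appending one dart at a time, testing disjointness of the two hulls, and discarding duplicates. $\square$

Two districts may meet along many separate borders. However, the boundary of a union of districts needs only a few borders per adjacent pair. Let $\delta^+(W)$ denote the set of darts from $W$ to $V\setminus W$.

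**Lemma 7.** *Let $W$ be a union of districts of a plan. Suppose that there are $m$ pairs of adjacent districts with one district inside $W$ and the other outside. Then $\delta^+(W)$ can be partitioned into at most $4m$ borders, each joining a single pair of districts.*

*Proof.* Put $F=\delta^+(W)$. We may assume that $|F|\ge2$. A walk around a face of $G$ enters $W$ as often as it leaves $W$. Hence each face of $G$ is the left face and the right face of equally many darts of $F$.

Contract a spanning tree of every district, delete the other edges not in $F$, and discard isolated vertices. This gives a bipartite plane multigraph $H$ with edge set $F$ and $\nu\le2m$ vertices. Each of its faces corresponds to a union of faces of $G$. Each face of $H$ either is a *digon*, bounded only by two parallel edges, or has at least four edge sides. If $H$ has $\varphi$ faces, of which $\theta$ are digons, then
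$$2|F|\ge2\theta+4(\varphi-\theta),\qquad \varphi\ge|F|-\nu+2,$$
the second inequality by Euler's formula. It follows that $|F|-\theta\le2\nu-4\le4m$.

By the balance noted at the start, the two sides of a digon lie on the same face of $G$. One is the left side of a dart $e$ and the other is the right side of a dart $e'$. Declare $e'$ the successor of $e$. Each dart has at most one successor and at most one predecessor.

If this relation has a cycle, that cycle forms a component of the dual of $H$. Since the dual is connected, the cycle is all of $F$, and we open it into a single sequence. Otherwise the relation splits $F$ into $|F|-\theta$ sequences. The darts in one sequence are parallel in $H$, so they join the same two disjoint convex districts. Each sequence is therefore a border. $\square$

## 4 Extended Formulation

We now split an unknown plan recursively along short boundaries. Guessing a separator of the solution, rather than of the input graph, is a familiar technique; Marx and Pilipczuk [18] apply it to Voronoi diagrams in planar networks. Theorem 6 makes it available for convex partitions.

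We use the edge separator theorem of Diks et al. [6]. A planar graph with $j\ge2$ vertices and maximum degree at most $\Delta$ can be split into two parts, each with at most $2j/3$ vertices, by deleting $O(\sqrt{j\Delta})$ edges. The adjacency graph of the districts of a $(k,\Delta)$-plan is a minor of $G$, and hence is planar. Split it recursively down to single districts. Every group of districts that occurs is joined to the other districts by at most
$$\sum_{i\ge0}O\Big(\sqrt{(2/3)^i\,k\Delta}\Big)\le m:=\big\lceil\gamma\sqrt{k\Delta}\,\big\rceil \tag{2}$$
adjacencies, where $\gamma$ is an absolute constant.

A *state* is a triple $(W,\lambda,j)$, where $\emptyset\ne W\subseteq V$, $1\le j\le k$ and $\lambda:\delta^+(W)\to V\times V$. We require that $\delta^+(W)$ can be partitioned into at most $4m$ borders, on each of which $\lambda$ is constant. The state stands for the task of dividing $W$ into at most $j$ districts, and the label of a dart names the centers of the districts at its two ends. The *initial state* is $s_0=(V,\emptyset,k)$.

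Two kinds of *rules* apply to a state $(W,\lambda,j)$.

1. A *splitting rule* produces two states $(W_1,\lambda_1,j_1)$ and $(W_2,\lambda_2,j_2)$, where $W_1$ and $W_2$ partition $W$ and $j_1+j_2=j$. Each $\lambda_i$ must agree with $\lambda$ on the darts that leave $W$. For each edge $uv$ with $u\in W_1$ and $v\in W_2$, the pair $\lambda_2(v,u)$ must be the reverse of $\lambda_1(u,v)$.
2. A *terminal rule* produces no state, and declares $W$ a district with center $c\in W$. It requires that $W$ be convex, that every label have first entry $c$, and that at most $\Delta$ different second entries occur.

A *derivation* is a tree obtained by starting from $s_0$ and applying one rule to every state produced.

**Lemma 8.** *The districts and centers declared by a derivation form a $(k,\Delta)$-plan, and every $(k,\Delta)$-plan arises in this way. All states and rules can be listed in time $n^{O(\sqrt{k\Delta})}$.*

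*Proof.* The leaves of a derivation partition $V$ into at most $k$ convex sets. Let an edge $uv$ join two of them, with centers $c$ and $c'$. The label of $(u,v)$ is unchanged on the way from the first leaf up to the rule that separates $u$ from $v$. The same holds for the label of $(v,u)$ and the second leaf. At that rule, the two labels are reverses of each other. Hence the label of $(u,v)$ is $(c,c')$, and each terminal rule counts the neighbors of its district correctly.

Conversely, split a given $(k,\Delta)$-plan recursively as in (2). Label darts by the true centers, and choose each $j$ to be at least the number of districts in its group. By Lemma 7 these triples are states, and they form a derivation.

Since $G$ is connected, a nonempty set $W$ is determined by $\delta^+(W)$ and is easily recovered from it. A state is thus specified by $j$ and at most $4m$ labeled borders. By Theorem 6 there are $n^{O(m)}$ candidates. A rule is specified by three states, or by a state and a center, and can be tested in polynomial time. $\square$

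We turn this DP into a linear system in the manner of Martin, Rardin and Campbell [17], with one variable $z_r$ for each rule $r$:

$$\sum_{r\text{ applies to }s}z_r-\sum_{r\text{ produces }s}z_r=\begin{cases}1&\text{if }s=s_0,\\0&\text{otherwise,}\end{cases}\qquad\text{for every state }s, \tag{3}$$

$$x_{vc}=\sum\{z_r:\ r\text{ declares a district with center }c\text{ containing }v\}\qquad\text{for all }v,c\in V, \tag{4}$$

$$z\ge0. \tag{5}$$

**Theorem 9.** *Let $G$ be planar, with any graph convexity, and let $1\le\Delta\le k\le n$.*

*(i) The system (3)–(5) is an ideal extended formulation of $\Pi_{k,\Delta}$. Its size and its construction time are $n^{O(\sqrt{k\Delta})}$.*

*(ii) The Optimization Problem can be solved with $n^{O(\sqrt{k\Delta})}$ elementary operations, hull computations and cost evaluations.*

*Proof.* (i) The states in a derivation have distinct sets $W$. The incidence vector of its rules is therefore a 0/1 solution of (3) and (5), and (4) gives the characteristic vector of its plan.

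Now let $z$ satisfy (3) and (5), and let $z(s)$ be the first sum in (3). Generate a random derivation by applying rule $r$ to state $s$ with probability $z_r/z(s)$. By (3) and induction on decreasing $|W|$, the expected number of occurrences of $s$ is $z(s)$, and that of $r$ is $z_r$. In particular, no state with $z(s)=0$ is reached. Thus $z$ is a convex combination of incidence vectors of derivations. Lemma 8 completes the proof of (i).

(ii) Process the states by increasing $|W|$. The value of a state is the minimum, over the rules that apply to it, of $f(W,c)$ for a terminal rule, and of the sum of the values of the two produced states for a splitting rule. It is $+\infty$ if no rule applies. By Lemma 8 the value of $s_0$ is the optimum, and the minimizing rules give an optimal plan. $\square$

This settles the Optimization Problem for planar graphs, and gives the upper bound for the Formulation Size question.

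## 5 Lower Bounds on Formulation Size

Let $\mathrm{xc}(P)$ be the least number of inequalities in an extended formulation of a polytope $P$. This number cannot increase on passing to a face or to a linear image. Let $\mathrm{STAB}(H)$ be the convex hull of the characteristic vectors of the stable sets of a graph $H$. We use the result of [8] that there are graphs $H$ with $M$ vertices such that
$$\mathrm{xc}(\mathrm{STAB}(H))\ge2^{\Omega(M)}. \tag{6}$$
It improves the bound $2^{\Omega(M/\log M)}$ of Göös, Jain and Watson [11]. Using that earlier bound would lose a factor $O(\log k+\log\log n)$ in the exponent of Theorem 12.

We shall make the convexity of a single district enforce arbitrary pairwise constraints among the positions of its neighbors. A *wiring* is a connected loopless plane multigraph with at least two *nodes* and maximum degree at most $\delta$. Its edges, the *wires*, take values in $\{1,\dots,N\}$. At each node, for each two different incident wires, some pairs of values are *forbidden*. A *solution* gives every wire a value and uses no forbidden pair. From a wiring we build a planar network as follows.

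*The graph.* Put $Q=\delta(2N+1)$ and $T=3Q^3$. Replace each node by a grid with rows $-T,\dots,T$ and with $2N+1$ consecutive columns for each incident wire, the wires being taken in their order around the node. In row $0$, delete the horizontal edges between columns of different wires. Rows $-T,\dots,-1$ form the *core* of the node, and rows $1,\dots,T$ form its *field*. Row $0$ consists of one path for each incident wire, called a *port*.

For each wire add a path with $2N+1$ vertices, its *bridge*. Join these vertices in order, without crossings, to the row-$T$ vertices of the columns of that wire at both end nodes. The $i$-th *line* of the wire consists of the $i$-th bridge vertex and rows $0,\dots,T$ of the two columns joined to it. Line $2a$ represents the value $a$. The resulting graph is planar.

*The lengths.* At each node, give column $i$ the position $p_i=i+2Qi^2\le T$. The differences $p_i-p_j$ with $i>j$ are distinct, since the residue modulo $2Q$ determines $i-j$ and the quotient then determines $i+j$.

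For $t<0$ let $\varepsilon_t=0$. For $t>0$, let $\varepsilon_t=-1/(3T)$ if $t$ is the difference between the positions of two columns representing a forbidden pair at this node, and let $\varepsilon_t=1/(3T)$ otherwise. Assign lengths as follows.

- In a core or field, a vertical edge between the rows of absolute index $t$ and $t+1$ has length $2t+1$.
- In row $t\ne0$, the edge between columns $i$ and $i+1$ has length $(p_{i+1}-p_i)\mu_t$, where $\mu_t=4(T+1-|t|)+\varepsilon_t>3$.
- Each port edge is longer than the total length of the edges in all cores and fields.
- Each bridge edge has length $1/(2N)$, so that a bridge has total length $1$.

Call the cores, fields, ports and bridges the *blocks*. The remaining edges join different blocks and are called *long*. They all have the same length, which exceeds the total length of all other edges.

**Lemma 10.** *Shortest paths in this network have the following properties.*

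*(i) A shortest path between two vertices of a block stays in that block. In a field, it stays between the columns of its ends.*

*(ii) A shortest path from a port vertex to the core or field of the same node begins with a long edge into that block, and then stays there.*

*(iii) Consider two vertices on lines of the same wire, with one on the bridge, or with one at each end node. The unique shortest path between them follows the first line to the bridge, then the bridge, then the second line.*

*(iv) Consider two vertices that represent values, in different ports of one node. The interior of every shortest path between them lies in the field if the pair is forbidden, and in the core otherwise.*

*Proof.* A shortest path uses as few long edges as possible. This gives the first part of (i). Vertical lengths do not depend on the column, so projecting a path in a field onto the range of columns between its ends shortens it, unless it already stays in that range. This gives the second part.

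In (ii), exactly one long edge is used, and any port edge would cost more than the best route through the core or field.

In (iii), the stated path has the least possible number of long edges and the least possible vertical length. Its remaining length is at most $1$. Any other path with the same number of long edges uses a horizontal edge of a field or a port, and such an edge has length greater than $3$.

In (iv), a shortest path uses two long edges and, as in (ii), no port edge. Let $r$ be the difference between the positions of the two columns. The rates $\mu_t$ decrease with $|t|$. So the shortest route through the core or field whose farthest row is $t$ has length
$$2(t^2-1)+r\mu_t=2(|t|-r)^2+\kappa+r\varepsilon_t,$$
where $\kappa$ does not depend on $t$. Since $1\le r\le T$ and $|r\varepsilon_t|\le1/3$, the minimum is $\kappa$ in the core and $\kappa+r\varepsilon_r$ in the field. The differences of positions are distinct, so $\varepsilon_r<0$ if the pair is forbidden, and $\varepsilon_r>0$ otherwise. $\square$

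The *solution polytope* of a wiring is the convex hull of the 0/1 vectors that record, for a solution, which value each wire takes.

**Lemma 11.** *Suppose that $\Delta\ge\max\{2\delta,5\}$, and that $k$ is at least the number of nodes plus twice the number of wires. For geodesic convexity in the network above, the solution polytope is a linear image of a face of $\Pi_{k,\Delta}$.*

*Proof.* Designate a center in each core. For each wire, designate the two ends of its bridge as its first and second centers. Allow only the following assignments of vertices to centers:

- core vertices to the center of their node;
- vertices of line $1$ to the first center of their wire, vertices of line $2N+1$ to the second, and vertices of other lines to either;
- in addition, port vertices on even lines to the center of their node.

Setting all other variables $x_{vc}$ to zero defines a face. In a plan on this face, Lemma 10(i) shows that a node's district meets each of its ports in a subpath. This subpath has at most one vertex, because it avoids the odd lines. Requiring exactly one vertex in every port therefore defines a further face $\Phi$.

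Consider a plan on $\Phi$, and suppose that the vertex selected at one end of a wire is on line $2a$. Each of the wire's two districts also meets that port in a subpath. Hence the first contains the port vertices on lines below $2a$, and the second contains those on lines above $2a$. By Lemma 10(iii), the same is true of the bridge vertices on these lines. If the other end selected a different even line, the bridge vertex on an odd line between the two would belong to both districts. Thus each wire has a well-defined value, recorded by a coordinate of $x$. By Lemma 10(iv) no forbidden pair occurs, since a node's district avoids its field.

Conversely, take a solution. Let each node's district consist of its core and the port vertices representing the chosen values. For a wire with value $a$, put the remaining vertices of lines $1,\dots,2a$ in its first district, and those of lines $2a+1,\dots,2N+1$ in its second. The node districts are convex by Lemma 10(i), (ii) and (iv). The wire districts are convex by (i), (ii) and (iii).

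A node district has at most $2\delta$ neighbors. A wire district has at most five: two node districts, the other district of its wire, and one district of another wire at each end. This is a $(k,\Delta)$-plan on $\Phi$ with the given values. $\square$

**Theorem 12.** *There is an absolute constant $\alpha>0$ with the following property. Whenever $8\le\Delta\le k$ and $20\le k\le n^{1/12}$, there is a planar graph with at most $n$ vertices and positive edge lengths whose geodesic convexity satisfies*
$$\mathrm{xc}(\Pi_{k,\Delta})\ge n^{\alpha\sqrt{k\Delta}}.$$

*Proof.* Put
$$b=\min\{\lfloor\Delta/8\rfloor,\lfloor k/20\rfloor\},\qquad s=\big\lfloor\sqrt{k/(5b)}\big\rfloor,\qquad \ell=\lfloor(\log_2n)/12\rfloor,\qquad N=2^\ell.$$
Then $b\ge1$, $s\ge2$, $sb=\Omega(\sqrt{k\Delta})$ and $\ell=\Omega(\log n)$. Take a graph $H$ with $M=sb\ell$ vertices that satisfies (6). Divide its vertices into groups $A_{i\beta}$ of size $\ell$, for $1\le i\le s$ and $1\le\beta\le b$.

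The wiring is the $s\times s$ grid with every edge replaced by $b$ parallel wires. On each edge of row $i$, and on each edge of column $i$, the $\beta$-th wire represents the group $A_{i\beta}$. Its $N$ values are the subsets of that group. For two wires at a node, forbid a pair of subsets if their union is not stable in $H$, or if the wires represent the same group and the subsets differ.

Row $i$ and column $i$ meet at a node, so in a solution all wires of one group have the same value. Groups $A_{i\beta}$ and $A_{j\beta'}$ meet at node $(i,j)$. The solutions therefore correspond exactly to the stable sets of $H$, and $\mathrm{STAB}(H)$ is a linear image of the solution polytope.

We may take $\delta=4b$, and then $\max\{2\delta,5\}=8b\le\Delta$. The number of nodes plus twice the number of wires is $s^2+4s(s-1)b\le5s^2b\le k$. Also $Q\le kN$, so the network has at most $8kQ^4\le(kN)^6\le n$ vertices. Lemma 11 and (6) give
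$$\mathrm{xc}(\Pi_{k,\Delta})\ge2^{\Omega(sb\ell)}=n^{\Omega(\sqrt{k\Delta})}.\qquad\square$$

The construction has three further consequences.

**Remark 1.** Let the values of the $sb$ groups instead be the vertices of an input graph. Require equal values for wires of the same group, and adjacent values for wires of different groups. The wiring then has a solution exactly when the input graph has a clique of size $g=sb$. One optimization with linear costs decides whether $\Phi$ is nonempty. Under the Exponential Time Hypothesis, the clique problem has no algorithm with running time $\psi(g)N^{o(g)}$ for a computable function $\psi$ [4]. Taking $b=1$, or taking $s=2$, shows that under this hypothesis the exponent in Theorem 9(ii) is also of optimal order for $\Delta=8$ and for $\Delta=k$.

**Remark 2.** With $s=2$ in Remark 1, all groups meet at node $(1,2)$. Give its core vertices a large positive weight, its port vertices on even lines weight $1$, and all other vertices a large negative weight. By Lemma 10, a maximum weight convex set meets every port of this node exactly when the clique exists. Selecting a single geodesically convex subset of maximum weight is therefore NP-hard in planar networks.

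**Remark 3.** Take $N=1$ and two nodes joined by one wire for each vertex of a graph $H$, and forbid the pairs that are edges of $H$. At either node, Lemma 10 shows that the core together with the port vertices representing a stable set is convex. So is the field together with those representing a clique. A family of bipartitions that separates all disjoint convex sets thus separates every clique of $H$ from every disjoint stable set. By a theorem of Göös [10], such families need superpolynomial size for some graphs $H$.

Finally, the excluded minor in Theorem 3 cannot be dispensed with.

**Corollary 13.** *Fix $k\ge2$ and a minor-closed class of graphs. The geodesic polytopes $\Pi_{k,k}$ of its connected members have compact extended formulations for all positive edge lengths if and only if the class omits some graph.*

*Proof.* If the class omits a graph, it excludes some $K_h$ as a minor, and Theorem 3 applies.

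For the class of all graphs, take $H$ as in (6). Form a network on the vertices of $H$, a new vertex $u_e$ for each edge $e$ of $H$, and two more vertices $c_1$ and $c_2$. Join $u_e$ to each end of $e$ with length $2$, and leave the two ends of $e$ nonadjacent. Join all other pairs with length $3$. Each edge of the network is the unique shortest path between its ends, and the unique shortest path between the ends of $e$ passes through $u_e$. So a set is convex exactly when it contains $u_e$ whenever it contains both ends of $e$.

Consider the face on which the centers are $c_1$ and $c_2$, and every $u_e$ is assigned to $c_2$. On this face the district of $c_1$ consists of $c_1$ and an arbitrary stable set of $H$. Since the network has $O(M^2)$ vertices, (6) gives a superpolynomial lower bound. $\square$

To summarize, Theorems 9 and 12 answer the *Formulation Size* question for planar networks, up to a constant factor in the exponent and within the stated range of parameters. The bound on borders in Theorem 6 gives both the ideal formulation and the algorithm for the *Optimization Problem*. Theorem 3 solves the *Enumeration Problem* in every proper minor-closed class. We have not determined whether the exponent $\sqrt{k\Delta}$ extends to all these classes, nor have we described $\Pi_{k,\Delta}$ in its natural variables.
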